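# Consistently Separating Loss Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

As regularization vanishes, a classifier fitted with a convex loss approaches a separator of the training data, and for the common losses this separator maximizes the margin. We ask which losses yield separators that predict well when the labels are noiseless and the model is correct. We prove a necessary and sufficient condition on the loss for the prediction error to tend to zero on all such problems. Every convex loss in the margin maximizing class of Rosset, Zhu and Hastie violates it. In particular, the hard-margin support vector machine with a Matérn kernel can fail to learn a ball in three dimensions. Losses that maximize the geometric mean of the margins satisfy the condition. We also find the worst-case error rates under $l_2$ and $l_1$ penalties. The limiting separator attains the minimax exponent exactly when the tail index of the loss equals the margin exponent of the data.

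## 1 Introduction

Let $\{x_i,y_i\}_{i=1}^n$ be an i.i.d. sample with $y_i\in\{-1,+1\}$. Let $h(x)$ be the vector of functions in a finite or countable dictionary. Fix $1\le p<\infty$ and assume $\|h(x)\|_q\le1$, where $1/p+1/q=1$. Write $z_i=y_ih(x_i)$ and consider

$$\hat\beta(\lambda)\in\arg\min_\beta\ \sum_iC(\beta'z_i)+\lambda\|\beta\|_p^p. \tag{1}$$

Kernel methods correspond to $p=2$ and boosting to $p=1$. We call any convergence point of $\hat\beta(\lambda)/\|\hat\beta(\lambda)\|_p$, as $\lambda\to0$, a *limiting separator*.

Rosset, Zhu and Hastie [12] proved that on separable data every limiting separator maximizes $\min_i\beta'z_i$ over the unit sphere, provided $C\ge0$ is non-increasing and, for some $0<T\le\infty$,

$$\lim_{t\nearrow T}\frac{C(t[1-\epsilon])}{C(t)}=\infty\qquad\forall\epsilon>0. \tag{2}$$

They closed by asking whether such separators are good for prediction, or whether regularized models should always be expected to do better.

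We study this in the setting most favorable to separation. Call a distribution *separable* if some $\beta^*$ with $\|\beta^*\|_p=1$ has margin $m^*=y\,h(x)'\beta^*>0$ almost surely. There is then no label noise and no approximation error, although the classes may touch. Let $\mathrm{err}(\beta)=P(y\,h(x)'\beta\le0)$. Our main question is: for which losses does the error of the limiting separators tend to zero on every separable distribution, and how fast?

Earlier work does not decide this. The error tends to zero for finite dictionaries, and also for kernel SVMs when there is a gap between the classes [17]. Telgarsky [15] showed that margin maximizers can have large *surrogate* risk in finite dimension. The inconsistency theorems for kernel interpolation [5, 11] concern regression and rely on noise. Stojanovic, Donhauser and Yang [14] found slow but vanishing error for $l_1$ margin maximization with Gaussian features. Ji et al. [7] showed that losses with polynomial tails can produce poor margins, and viewed this as support for exponential tails. Our results show that prediction error can rank the losses in the opposite order.

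Section 2 proves a necessary and sufficient condition for consistency, and Section 3 applies it to common losses. Section 4 gives matching upper and lower bounds on the rates and compares them with those of regularized models.

## 2 Necessary and sufficient condition for consistent separation

Throughout, $C:\mathbb R\to\mathbb R$ is convex and non-increasing. Its *weight function* $\omega=-C'_+$ is minus its right derivative. We assume $\omega(0)>0$ and $\omega(\infty)=0$. The letters $c,K$ denote positive constants that may change from line to line and do not depend on $n$ or the sample.

A dictionary is *admissible* if $R_n=E\|n^{-1}\sum_i\varepsilon_ih(x_i)\|_q\to0$, where the $\varepsilon_i$ are independent random signs. This is automatic for $p>1$. For $p=1$ it holds for dictionaries of finite VC dimension. *Consistency* means that $E\sup\mathrm{err}(\beta)\to0$, with the supremum taken over the limiting separators. These exist whenever $p=2$ or the dictionary is finite.

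The Matérn kernel of order $\nu$ on $\mathbb R^3$ is the radial kernel with $k(x,x)=1$ and Fourier transform proportional to $(1+|\xi|^2)^{-\nu-3/2}$. The usual choices include $\nu=3/2$ and $\nu=5/2$.

**Theorem 2.1** *Fix $\nu>1$. The following are equivalent.*

*(i) $\omega$ is everywhere positive, and there are $K_0<\infty$ and $\theta_0\in(0,1)$ such that*

$$\limsup_{t\to\infty}\frac{\omega(\theta t)}{\omega(t)}\le\frac{K_0}{\theta}\quad\forall\theta\in(0,1), \tag{3}$$

$$\liminf_{t\to\infty}\frac{\omega(\theta_0t)}{\omega(t)}>1. \tag{4}$$

*(ii) The limiting separators are consistent for every $p$, every admissible dictionary and every separable distribution.*

*(iii) With $p=2$ and the Matérn kernel of order $\nu$, they are consistent for the labels $y=\mathrm{sgn}(|x|-1)$, under every distribution on $\mathbb R^3$ that gives no mass to the unit sphere.*

We call such a loss *consistently separating*.

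**Proof** The reproducing kernel Hilbert space of $k$ is the Sobolev space $H^{\nu+3/2}(\mathbb R^3)$. It contains a unit-norm function $f^*$ that is a positive multiple of $(|x|^2-1)e^{-|x|^2}$. The distributions in (iii) are therefore separable, and (ii) implies (iii). We prove the other two implications separately, starting from the optimality conditions.

**Lemma 2.2** *Assume $\omega>0$. Let $t=\|\hat\beta(\lambda)\|_p$ and $m_i=\hat\beta(\lambda)'z_i/t$. As $\lambda\to0$, we have $t\to\infty$, and eventually all $m_i>0$. There are weights $\alpha_i>0$ such that, for every $r$,*

$$\alpha_i\ge\omega(tr)\ \text{ if } m_i\le r,\qquad \alpha_i\le\omega(tr)\ \text{ if } m_i>r, \tag{5}$$

*and*

$$\sum_i\alpha_i(\beta'z_i-m_i)\le0\qquad\text{whenever }\|\beta\|_p\le1. \tag{6}$$

**Proof** Optimality gives $-\alpha_i\in\partial C(\hat\beta'z_i)$ with $\sum_i\alpha_iz_i=\lambda pt^{p-1}\xi$, where $\|\xi\|_q\le1$ and $\xi'\hat\beta=t$. Multiplying by $\beta^*$ gives $\omega(t)m_1^*\le\lambda pt^{p-1}$, so $t\to\infty$. The same identity gives (6), and convexity gives (5).

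Take $\beta=\beta^*$ in (6). A negative term has $m_i>m_i^*$, so its size is at most $\omega(tm_i^*)\to0$. A point with $m_i\le0$ would contribute at least $\omega(0)m_i^*$. Hence there is no such point for small $\lambda$. ∎

**a. (i) implies (ii).** Put $\psi(\theta)=\liminf_t\omega(\theta t)/\omega(t)$. Iterating (4) shows that $\psi(\theta)\to\infty$ as $\theta\to0$.

Let a limiting separator have margins $\bar m_i$, and fix $0<\theta\le\gamma/2$. Take $\beta=\beta^*$ in (6), divide by $\omega(t)$, and pass to the limit along the sequence defining the separator.

- A term with $\bar m_i\ge m_i^*/2$ has lower limit at least $-K_0$. This follows from (3) and (5), letting $r\nearrow\bar m_i$.
- Every other term is eventually non-negative.
- A term with $m_i^*>\gamma$ and $\bar m_i<\theta$ has lower limit at least $\gamma\psi(\theta)/2$.

Consequently

$$\#\{i:\ m_i^*>\gamma,\ \bar m_i<\theta\}\le\frac{2K_0n}{\gamma\psi(\theta)}.$$

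Let $P_n$ be the empirical distribution. Symmetrization and contraction give the standard margin bound [8]

$$E\sup_{\|\beta\|_p\le1}\big[\mathrm{err}(\beta)-P_n(\beta'z<\theta)\big]\le 2R_n/\theta.$$

The limiting separators therefore satisfy

$$E\sup\mathrm{err}(\beta)\le P(m^*\le\gamma)+\frac{2K_0}{\gamma\psi(\theta)}+\frac{2R_n}{\theta}.$$

Let $n\to\infty$, then $\theta\to0$, then $\gamma\to0$.

**b. (iii) implies (i).** Suppose (i) fails. If $\omega$ vanishes somewhere, then $C-\inf C$ satisfies (2) with $T<\infty$. By [12], its limiting separator is the same as that of the exponential loss, which violates (3). So we may assume that $\omega>0$ and that (3) or (4) fails.

The idea is to put positive examples on a ring around the ball, and to make the other examples press the fitted function down against the ring. The sample points hold the function up, and it sags below zero between them.

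Write $k_x=k(x,\cdot)$, and let $\|\cdot\|$ be the Hilbert space norm.

**Lemma 2.3** *For every sequence $t_j\to\infty$ there is a limiting separator $f=\sum_iu_iy_ik_{x_i}$, with $u_i\ge0$ and margins $m_i\ge0$, such that $\sum_iu_im_i^*\le1$ and, for all $r,r'>0$,*

$$m_l<r,\ \ m_i>r'\quad\Longrightarrow\quad u_i\le u_l\,\limsup_j\frac{\omega(t_jr')}{\omega(t_jr)}, \tag{7}$$

*whenever the upper limit is finite.*

**Proof** By strong convexity $\hat\beta(\lambda)$ is continuous in $\lambda$. Its norm increases to infinity as $\lambda$ decreases to zero. So for large $j$ its norm equals $t_j$ at some $\lambda_j$, and $\lambda_j\to0$. The normalized solution has coefficients $u_i=\alpha_i/(2\lambda_jt_j)$. Its inner product with $f^*$ is $\sum_iu_im_i^*\le1$, so these coefficients are bounded. Pass to a convergent subsequence and use (5). ∎

Let $\Gamma$ be the horizontal circle of radius 2 centered at the origin. Identify it with $[0,1)$, and let $\sigma$ be its uniform distribution. Put $s=\nu+1/2$. By the trace theorem, the restriction of $k$ to $\Gamma$ reproduces $H^s(\Gamma)$, with an equivalent norm [4]. This restriction is rotation invariant, so its Fourier coefficients satisfy $\hat k_j\asymp(1+|j|)^{-2s}$.

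**Lemma 2.4** *There is $\epsilon>0$ such that, for every $N\ge1$, the following holds with probability at least $3/4$ for independent $x_1,\dots,x_N\sim\sigma$. Let $\mu$ be any probability vector, and let $F=\sum_i\mu_ik_{x_i}+\mathrm{const}$ on $\Gamma$. Suppose that every $i$ satisfies $F(x_i)\ge0$ and*

$$\mu_i\le\epsilon/N\quad\text{or}\quad F(x_i)\le\epsilon N^{-2s}. \tag{8}$$

*Then $\sigma(F<0)\ge\epsilon$.*

**Proof** The constants $c,K,\eta$ in this proof do not depend on $\epsilon$.

*Step 1: the energy.* View $\mu$ as a measure on the points $x_i$, and put

$$I=\int F\,d(\mu-\sigma)=\sum_{j\ne0}\hat k_j|\hat\mu_j|^2.$$

The Fourier coefficients of $F$ are $\hat k_j\hat\mu_j$ for $j\neq0$. Hence its Sobolev seminorm of order $s$ satisfies $|F|_s^2\le KI$.

We bound $I$ from below by a classical argument. The Fejér kernel of order $2N$ is non-negative and equals $2N$ at zero. Integrating it against $\mu\otimes\mu$ gives

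$$\sum_{|j|<2N}|\hat\mu_j|^2\ge2N\sum_i\mu_i^2\ge2.$$

Since $\hat\mu_0=1$, this gives $I\ge cN^{-2s}$.

Let $\mu'$ be the part of $\mu$ on the points with $\mu_i\le\epsilon/N$. For small $\epsilon$, (8) implies

$$\int F\,d(\mu'-\sigma)\ge I/2. \tag{9}$$

*Step 2: a local bound.* Call an interval $J$ *good* if $\mu'(J)\le\eta|J|$ and every subinterval of length $\eta|J|$ meets $\{F\ge0\}$. We claim that, for a small fixed $\eta$, every good $J$ satisfies

$$\int_JF\,d(\mu'-\sigma)\le K|J|^{s+1/2}|F|_{s,J}. \tag{10}$$

Here $|F|_{s,J}$ is the Sobolev–Slobodeckij seminorm on $J$.

The Bramble–Hilbert lemma [3] and Sobolev embedding give a polynomial of degree less than $s$ within uniform distance $\Delta=K|J|^{s-1/2}|F|_{s,J}$ of $F$ on $J$. Adding $\Delta$ to it gives a polynomial $Q$ with $F\le Q\le F+2\Delta$.

Let $A=\sup_J|Q|$. Polynomials of bounded degree satisfy $|Q'|\le KA/|J|$ and $\int_J|Q|\,d\sigma\ge cA|J|$. Every point of $J$ is within $\eta|J|$ of a point where $Q\ge0$, so $Q\ge-K\eta A$. For small $\eta$,

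$$\int_JQ\,d\sigma\ge(c-2K\eta)A|J|\ge\eta A|J|\ge\int_JF\,d\mu'.$$

The left side is at most $\int_JF\,d\sigma+2\Delta|J|$, which proves (10).

*Step 3: a partition.* Assume by contradiction that $\sigma(F<0)<\epsilon$. For $\epsilon\le\eta$ the interval $[0,1)$ is good. Starting from it, bisect each interval whose two halves are both good, down to a maximal depth $\ell$. This gives a partition into good intervals.

We have $\sum_J|F|_{s,J}^2\le KI$. Thus (9), (10) and Cauchy–Schwarz give

$$\sum_J|J|^{2s+1}\ge cI\ge cN^{-2s}. \tag{11}$$

Intervals at depth $\ell$ contribute at most $2^{-2s\ell}$. Every other interval has a half $J'$ that is not good, for one of two reasons.

First, $J'$ may have $\mu'(J')>\eta|J'|$. It then contains more than $\eta N|J'|/\epsilon$ sample points. Let $S_1$ be the sum of $|J'|^{2s+1}$ over all dyadic intervals with that many points. When $\eta/\epsilon\ge e^2$, Chernoff's bound gives

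$$ES_1\le\sum_{j\ge0}2^{-2sj}\exp(-\eta N2^{-j}/\epsilon)\le K(\epsilon/N)^{2s}.$$

Second, $J'$ may contain an interval $G$ of length $\eta|J'|$ on which $F<0$. Such an interval contains no sample point. Let $g(x)$ be the length of the gap between sample points that contains $x$. Then $|J|^{2s+1}\le K\int_Gg^{2s}d\sigma$. The intervals $G$ are disjoint, so these terms contribute at most

$$K\int_{\{F<0\}}g^{2s}d\sigma\le K\sqrt{\epsilon S_2},\qquad S_2=\int g^{4s}d\sigma.$$

Since $P(g(x)>v)\le2e^{-Nv/2}$, we have $ES_2\le KN^{-4s}$.

Neither $S_1$ nor $S_2$ depends on $\mu$ or $F$. With probability at least $3/4$, both are at most eight times their means. Letting $\ell\to\infty$ in (11) then gives $c\le K(\epsilon^{2s}+\sqrt\epsilon)$. This is false for small $\epsilon$. ∎

The use of moments of the gaps, rather than the largest gap, follows Krieg and Sonnleitner [9].

Let $o=(0,0,1)$. An *axis point* is a point $(1+\zeta)o$ with $0<|\zeta|\le\zeta_0$. Its label is $\mathrm{sgn}\,\zeta$, its margin under $f^*$ is at least $c|\zeta|$, and its kernel function is constant on $\Gamma$.

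We use two properties of $k$. It is positive, with a negative derivative as a function of positive distance. Since $\nu>1$, there is also an $L$ with $\|k_x-k_{x'}\|\le L|x-x'|$, or equivalently $1-k(x,x')\le L^2|x-x'|^2/2$.

**Lemma 2.5** *Let $\zeta_0$ be a small enough constant. Suppose the sample consists of at least one point of $\Gamma$ and of axis points of both signs. Then the separator $f$ of Lemma 2.3 has $U:=\sum_{x_i\in\Gamma}u_i\ge c$.*

**Proof** Put $w=\sum_{\rm axis}u_iy_i$ and $D=\sum_{\rm axis}u_i|\zeta_i|$, and write

$$f=\sum_{x_i\in\Gamma}u_ik_{x_i}+wk_o+\sum_{\rm axis}u_iy_i(k_{x_i}-k_o).$$

Taking norms gives $1\le U+|w|+LD$.

The function $f$ is $L$-Lipschitz and takes both a non-negative and a non-positive value within $\zeta_0$ of $o$. Hence $|f(o)|\le L\zeta_0$, and evaluating the display at $o$ gives

$$|w|\le U+L\zeta_0+L^2\zeta_0D.$$

The distance from $(1+\zeta)o$ to $\Gamma$ has a positive derivative in $\zeta$. So $y_i(k_{x_i}-k_o)\le-c|\zeta_i|$ on $\Gamma$. Evaluating at a sample point of $\Gamma$ gives

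$$0\le U+|w|-cD.$$

These constants do not depend on $\zeta_0\le1/2$. For small $\zeta_0$, the last two inequalities give $D+|w|\le K(U+\zeta_0)$. The first then gives $1\le K(U+\zeta_0)$, and the claim follows. ∎

**Proof of b. when (3) fails.** For $k\ge1$, put $n_k=4^{k+k_0}$ and $r_k'=n_k^{-2s-1}$. Choose $\theta_k\in(0,1)$ with

$$\limsup_{t\to\infty}\frac{\theta_k\,\omega(\theta_kt)}{\omega(t)}>\frac{n_k^2}{r_k'}.$$

Put $r_k=\theta_kr_k'$ and $\delta_k=r_k/(3L)$, with $k_0$ large enough that all $\delta_k\le\zeta_0$. Give mass $1/2$ to $\sigma$, and mass $2^{-k-2}$ to each of the axis points $\zeta=\pm\delta_k$.

Take $n=n_k$. With probability tending to one, the sample contains both points $\pm\delta_k$ and $N\ge1$ points of $\Gamma$. Apply Lemma 2.3 to a sequence with

$$\omega(t_jr_k')/\omega(t_jr_k)\le r_k/n^2.$$

The margins of the two axis points are non-negative and sum to at most $2L\delta_k$. Either point, say $l$, therefore has $m_l<r_k$. It also has $u_l\le1/m_l^*\le K/\delta_k$. By (7), every sample point of $\Gamma$ satisfies

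$$u_i\le Kn^{-2}\quad\text{or}\quad m_i\le n^{-2s-1}. \tag{12}$$

On $\Gamma$, the function $F=f/U$ has the form required by Lemma 2.4, with $\mu_i=u_i/U$. By Lemma 2.5 and (12), it satisfies (8) for large $k$. So, with probability at least $3/4-o(1)$, the function $f$ has the strictly wrong sign on a set of mass at least $\epsilon/2$. Thus (iii) fails.

**Proof of b. when (4) fails.** Now $\liminf_t\omega(\theta t)/\omega(t)=1$ for every $\theta\in(0,1)$. Give a small mass $\rho$ to $\sigma$ and the rest to the origin. With probability tending to one, the number $N$ of sample points on $\Gamma$ satisfies $1\le N\le2\rho n$.

Apply Lemma 2.3 with $r=2$, $r'=n^{-2s-1}$, and a sequence along which $\omega(t_jr')/\omega(t_jr)\to1$. Let $U$ and $U_0$ be the total coefficients on $\Gamma$ and at the origin. Evaluating $f$ at a sample point of $\Gamma$ gives $U_0\le KU$. Since $1\le U+U_0$, also $U\ge c$.

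All margins are below $r$. By (7), a point of $\Gamma$ with $m_i>r'$ has $u_i\le U_0/(n-N)$, and so $u_i/U\le K\rho/N$. For small $\rho$ and large $n$, condition (8) holds for $F=f/U$. Lemma 2.4 gives error at least $\rho\epsilon$ with probability at least $3/4-o(1)$. Again (iii) fails. ∎

## 3 Examples

Say that $C$ has *index* $a\in[0,\infty)$ if $\omega(\theta t)/\omega(t)\to\theta^{-1-a}$ for every $\theta>0$. Say that it has index $\infty$ if it satisfies (2).

For finite $a$, every limiting separator has positive margins $m_i$. Indeed, divide (6), with $\beta=\beta^*$, by $\omega(t)$. A term whose margin tends to zero would tend to $+\infty$, while the other terms stay bounded. Passing to the limit in (6) now gives

$$\sum_im_i^{-1-a}\beta'z_i\le\sum_im_i^{-a}\qquad\text{whenever }\|\beta\|_p\le1. \tag{13}$$

This is the first-order condition for minimizing $\sum_i\phi_a(m_i)$ over the unit ball, where $\phi_a(m)=m^{-a}/a$ and $\phi_0(m)=-\log m$ for $m>0$, and $\phi_a=\infty$ elsewhere. For polynomial tails and $p=2$, this description of the limit appears in [18].

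Condition (4) holds for every finite index, while (3) holds only for $a=0$. One explicit distribution defeats all the other indices.

**Corollary 3.1** *In the setting of (iii), give mass $1/2$ to $\sigma$ and mass $1/2$ to the axis point with $\zeta=\pm\zeta_0e^{-1/V}$, where the sign is fair and $V$ is independent and uniform on $(0,1)$. For every loss of index $a\in(0,\infty]$, the limiting separator has $\liminf_nE\,\mathrm{err}\ge3\epsilon/8$.*

**Proof** For $a=\infty$ we may use the exponential loss. With probability tending to one, the sample contains two axis points of opposite signs with $|\zeta|\le e^{-\sqrt n}$. Let $l$ be the one farther from $o$, at distance $\delta$. As before, $m_l<3L\delta$ and $u_l\le K/\delta$.

For finite $a$, (7) shows that a point with $m_i>n^{-2s-1}$ has $u_i\le K\delta^an^{(2s+1)(1+a)}$. For the exponential loss it has $u_i=0$. So (12) holds for large $n$, and Lemmas 2.4 and 2.5 apply. ∎

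**Support vector machines, logistic regression and boosting**

The hinge, squared hinge, logistic and exponential losses have index $\infty$. None is consistently separating. In Corollary 3.1 their errors occur on the ring, at distance one from the true decision boundary.

**Polynomial losses**

A loss equal to $m^{-a}$ for large $m$, with $a>0$, has index $a$. The case $a=1$ is distance weighted discrimination [10]. These losses are not consistently separating either, but Section 4 shows that each is optimal for one class of distributions.

**Logarithmic losses**

The losses $-\log(1+m)$ and $1/\log(e+m)$, continued along their tangents for $m<0$, have index 0 and are consistently separating. Their limit maximizes the geometric mean of the margins, a criterion close to that of the analytic center machine [16].

Here (13) reads $n^{-1}\sum_im_i^*/m_i\le1$, which is the optimality inequality of logarithmic investment [1]. It says that the margin can fall below $\theta$ times the margin of a competing separator on at most a fraction $\theta$ of the sample.

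## 4 Worst-case rates

For $\kappa>0$, let $\mathcal P_\kappa$ consist of all dictionaries and separable distributions with

$$P(m^*\le\gamma)\le(5\gamma)^\kappa\qquad\forall\gamma>0.$$

The value $\kappa=1$ corresponds to a margin with bounded density. Any larger constant may replace 5. For $p=1$ we also require at most $n^4$ dictionary functions. Let $\mathcal R_n$ be the supremum over $\mathcal P_\kappa$ of the expected error of the limiting separator.

For a loss of index $a$, define

$$M_n=\begin{cases}n^{1/(a+2)}&a<\kappa,\\ (n\log n)^{1/(a+2)}&a=\kappa,\\ n^{a/(\kappa(a+2))}&a>\kappa,\end{cases}\qquad\quad b=\begin{cases}1&p=2,\\ 2/(a+3)&p=1.\end{cases}$$

At $a=\infty$ these are read as limits.

**Theorem 4.1** *Let $C$ have index $a\in[0,\infty]$, and put*

$$\rho_n=\min\Big\{1,\ \big(M_n^{2-b}/n\big)^{\kappa/(\kappa+b)}\Big\}.$$

*For large $n$, with constants depending only on $a$ and $\kappa$,*

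$$c\rho_n\le\mathcal R_n\le K\rho_n\quad(p=2),\qquad\qquad c\rho_n\le\mathcal R_n\le K\rho_n\log^4n\quad(p=1).$$

*For $p=1$, both bounds hold however the limiting separator is selected.*

**Proof** For a positive vector $m$, put $M(m)=(\sum_im_i^{-a})^{1/(a+2)}$, or $M(m)=1/\min_im_i$ when $a=\infty$. Let $\beta$ be a limiting separator with margins $m_i$, and write $M=M(m)$. Optimality gives $M\le M(m^*)$.

For finite $a$, put $u_i=(Mm_i)^{-1-a}$. Then (13) gives

$$\sum_iu_im_i^*\le M. \tag{14}$$

When $p=2$, (13) also gives $v:=M\beta=\sum_iu_iz_i$. So $v$ is the unique minimizer of

$$\sum_i\phi_a(v'z_i)+\|v\|_2^2/2. \tag{15}$$

When $p=2$ and $a=\infty$, let $\phi_\infty$ be zero on $[1,\infty)$ and infinite elsewhere, and let the $u_i$ be the Lagrange multipliers. Again $v=\sum_iu_iz_i$ minimizes (15), and (14) holds.

**a. Upper bounds.** Put $r=(2-b)a/(a+2)$. If $r\ge\kappa$, then $M_n^{2-b}\ge n$ and there is nothing to prove. So assume $r<\kappa$.

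**Lemma 4.2** $EM^{2-b}\le KM_n^{2-b}$.

**Proof** For $a=0$ we have $M=\sqrt n$. Otherwise split the sample at $\tau=n^{-1/\kappa}$. By subadditivity,

$$M^{2-b}\le M\big((m_i^*)_{m_i^*>\tau}\big)^{2-b}+\sum_{m_i^*\le\tau}(m_i^*)^{-r}.$$

The last sum has mean at most $Kn\tau^{\kappa-r}=Kn^{r/\kappa}\le KM_n^{2-b}$. For finite $a$, integrating the tail bound gives $nE[(m^*)^{-a};m^*>\tau]\le KM_n^{a+2}$, and Jensen's inequality bounds the first term. For $a=\infty$, the first term is at most $\tau^{-(2-b)}=M_n^{2-b}$. ∎

**Lemma 4.3** *For $p=2$, the set $\mathcal E$ of leave-one-out errors satisfies $\sum_{i\in\mathcal E}m_i^*\le M$.*

**Proof** We begin with the stability argument of [6, 19]. With term $i$ removed, the objective (15) is 1-strongly convex and has subgradient $u_iz_i$ at $v$. Its minimizer is therefore within distance $u_i$ of $v$.

If $i\in\mathcal E$, it follows that $Mm_i\le u_i$. This forces $u_i\ge1$, both for finite $a$ and for $a=\infty$. Now apply (14). ∎

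For $p=2$, the lemma gives $|\mathcal E|\le\#\{m_i^*\le\gamma\}+M/\gamma$. Apply this to a sample of size $n+1$. Exchangeability and Lemma 4.2 give

$$E\,\mathrm{err}\le K\big(\gamma^\kappa+M_n^{2-b}\gamma^{-b}/n\big). \tag{16}$$

For $p=1$ we use the margin bound of Srebro, Sridharan and Tewari [13]. For at most $n^4$ functions bounded by one, it gives, with probability at least $1-1/n$,

$$\mathrm{err}(\beta)\le2P_n(\beta'z<\theta)+\frac{K\log^4n}{n\theta^2}\qquad\text{for all }\|\beta\|_1\le1,\ \theta>0.$$

Take $\theta=(M\gamma)^{b/2}/M$, so that $\theta^{-2}=M^{2-b}\gamma^{-b}$. For finite $a$, (14) bounds the number of points with $m_i^*>\gamma$ and $m_i<\theta$ by

$$M(M\theta)^{1+a}/\gamma=M^{2-b}\gamma^{-b}.$$

For $a=\infty$ there are no such points. So (16) holds with an extra factor $\log^4n$ and an additional term $1/n\le\rho_n$.

In both cases, choose $\gamma^{\kappa+b}=M_n^{2-b}/n$.

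**b. Lower bounds.** Put

$$\gamma=\min\big\{1/3,\ (M_n^{2-b}/n)^{1/(\kappa+b)}\big\},\qquad\rho=c_0\gamma^\kappa,$$

where $c_0\le1/2$ is a small constant. Then $\rho\ge c\rho_n$. Let $d$ be a power of two in $[n^3,2n^3]$.

With probability $1-\rho$, an observation is of *type 1* and carries a number $\xi\in(0,1]$ with $P(\xi\le x)=x^\kappa$. Otherwise it is of *type 2* and carries a uniform index $J\in\{1,\dots,d\}$. The label is a fair sign, independent of these variables. The features are specified below.

Let $N$ be the number of type 2 sample points, and let $M_\xi=M((\xi_i))$. For large $n$, we have $M_\xi\ge cM_n$ with probability at least $0.9$, where $c$ does not depend on $c_0$:

- For $a<\kappa$, use the law of large numbers.
- For $a=\kappa$, a sum of $n$ reciprocals of uniform variables is asymptotic to $n\log n$ in probability.
- For $a>\kappa$, use the smallest $\xi_i$ alone.

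Also $N\le10\rho n$ with probability at least $0.9$. So for small $c_0$, with probability at least $1/2$, the sampled indices $J_i$ are distinct and

$$20N\gamma^b<M_\xi^{2-b}. \tag{17}$$

We work on this event.

**Proof of b. for $p=2$.** Take orthonormal vectors $e_{-1},e_0,\dots,e_d$, and set $h=yz$, where

$$z=\xi e_0\quad\text{(type 1)},\qquad z=\gamma(2e_{-1}-e_0)+e_J/2\quad\text{(type 2)}.$$

The vector $\beta^*=(e_{-1}+e_0)/\sqrt2$ has margins $\xi/\sqrt2$ and $\gamma/\sqrt2$. Hence the problem belongs to $\mathcal P_\kappa$ for small $c_0$.

By symmetry and uniqueness, the type 2 points share one weight $u$. Put $S=\sum_{\text{type 1}}u_i\xi_i$. Since $v'e_0=S-Nu\gamma\le S$, a type 1 point has $v'z_i\le S\xi_i$. For finite $a$ this gives $S\ge\sum_i(S\xi_i)^{-1-a}\xi_i$. For $a=\infty$ it gives $S\xi_i\ge1$. In both cases $S\ge M_\xi$.

A type 2 point with an unseen index has margin

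$$v'z=\gamma(5Nu\gamma-S).$$

This is negative if $N=0$. Suppose that $N\ge1$ and that it is non-negative. A sampled type 2 point has margin larger by $u/4$, so its margin is at least $u/4$. A margin above one implies $u\le1$, so in all cases $u\le4$. Then $M_\xi\le S\le20N\gamma$, contradicting (17).

Thus every type 2 point with an unseen index is misclassified, and $\mathrm{err}\ge\rho/2$.

**Proof of b. for $p=1$.** Let $W$ be a $d\times d$ Hadamard matrix. Use the following $2d+1$ functions.

| | type 1 | type 2 |
|---|---|---|
| $h_0$ | $y\xi/2$ | $y\gamma$ |
| $h_j^\pm$, $1\le j\le d$ | $y\xi$ | $\pm W_{Jj}$ |

The function $h_0$ shows that the problem belongs to $\mathcal P_\kappa$ for small $c_0$. We claim that every limiting separator has $\beta_0=0$. Its prediction on type 2 points is then independent of the label, so $\mathrm{err}\ge\rho/2$.

Let $\Sigma$ be the simplex of convex combinations of the $h_j^\pm$. On $\Sigma$, the type 1 margins equal $\xi_i$. If $N=0$ the claim is immediate, so assume $N\ge1$. For any probability vector $\pi$ on the type 2 points, orthogonality gives

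$$\max_j\Big|\sum_i\pi_iy_iW_{J_ij}\Big|\ge\|\pi\|_2\ge N^{-1/2}.$$

By the minimax theorem, some point of $\Sigma$ has all its type 2 margins at least $N^{-1/2}$.

If $a=\infty$, then (17) shows that this point has minimal margin $\min_i\xi_i$. Any unit vector with $\beta_0\ne0$ has a smaller one, which proves the claim.

If $a<\infty$, let $\beta^\circ$ minimize $\sum_i\phi_a$ over $\Sigma$, with margins $m_i$. Put $X=\sum_{\text{type 2}}m_i^{-1-a}$. The first-order condition on $\Sigma$ and Hölder's inequality give

$$N^{-1/2}X\le\sum_{\text{type 2}}m_i^{-a}\le N^{1/(1+a)}X^{a/(1+a)}.$$

So $X\le N^{(a+3)/2}=N^{1/b}$. By (17), $\gamma X<T/2$, where $T=\sum_i\xi_i^{-a}=M_\xi^{a+2}$.

The vector $g=\sum_im_i^{-1-a}z_i$ has coordinates $g_j^\pm=T\pm G_j$ for some numbers $G_j$, while $0<g_0=T/2+\gamma X<T$. Hence $g'\beta^\circ=\|g\|_\infty>|g_0|$. By convexity, any minimizer $\beta$ over the $l_1$ ball has $g'\beta\ge g'\beta^\circ$. This forces $\beta_0=0$. ∎

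### 4.1 Comparison with regularized models

We recall two standard arguments to identify the benchmark rate.

First, no learning rule has worst-case error below $cn^{-\kappa/(\kappa+2)}$ on $\mathcal P_\kappa$. Take $d\asymp n^{2/(\kappa+2)}$ atoms, each of mass $c/n$. Their features are orthonormal vectors for $p=2$ and Hadamard rows for $p=1$. Put the remaining mass on one point with a feature of its own. Every labeling can be separated with margin at least $1/(2\sqrt d)$ on the atoms and $1/2$ on that point. So it belongs to $\mathcal P_\kappa$ for small $c$. Under a random labeling, the unseen atoms contribute expected error of order $d/n$.

Second, for $p=2$ the hinge loss with the fixed value $\lambda=1/2$ attains this rate (compare [19]). The argument of Lemma 4.3 bounds its number of leave-one-out errors by the sum of its dual weights. That sum equals $\|\hat\beta\|_2^2$ plus the total hinge loss, so it is at most twice the optimal value of (1). Comparing with $\beta^*/\gamma$ gives

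$$E\,\mathrm{err}\le2P(m^*\le\gamma)+\frac1{n\gamma^2}.$$

**Corollary 4.4** *For $p\in\{1,2\}$, a loss of index $a$ has $\mathcal R_n=n^{-\kappa/(\kappa+2)+o(1)}$ if and only if $a=\kappa$. Every other index loses a power of $n$.*

**Proof** For any $b$, substituting $n^{1/(\kappa+2)}$ for $M_n$ gives $\rho_n=n^{-\kappa/(\kappa+2)}$. The actual exponent of $M_n$ is $\max(1,a/\kappa)/(a+2)$. It exceeds $1/(\kappa+2)$ unless $a=\kappa$. ∎

The table lists the exponent $e$ in $\mathcal R_n=n^{-e+o(1)}$.

| Limiting separator | $p=2$ | $p=1$ |
|---|---|---|
| maximal margin, $a=\infty$ | $(\kappa-1)_+/(\kappa+1)$ | $(\kappa-2)_+/\kappa$ |
| matched tail, $a=\kappa$ | $\kappa/(\kappa+2)$ | $\kappa/(\kappa+2)$ |
| geometric mean, $a=0$ | $\kappa/(2\kappa+2)$ | $\kappa/(3\kappa+2)$ |

The classical bounds based on the minimal margin [2, 17] give the exponent $(\kappa-2)_+/\kappa$. They are therefore sharp for $p=1$, while for $p=2$ Lemma 4.3 improves on them whenever $\kappa>1$. For the SVM, removing the regularization has exactly the effect of replacing $\kappa$ by $(\kappa-1)_+$ in the minimax rate.

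## 5 Discussion

Are margin maximizing separators good for prediction? In general they are not, even when the labels are noiseless and the model is correct. A few observations near the boundary can take control of the fit and cause errors far from it. Condition (3) limits the influence of such observations, while condition (2) makes it unbounded. This supports the reading of Breiman's experiments [2] under which the whole margin distribution matters more than its minimum.

Should regularized models always do better? For $p=2$ and losses with an index, the regularized SVM is better in the worst case by a power of $n$, except when the index matches the margin exponent. For margins with bounded density the matching loss is $1/m$, one of the non-examples of [12]. Its limit has worst-case error $n^{-1/3+o(1)}$, while the worst-case error of the margin maximizer does not tend to zero.

The distribution in Corollary 3.1 is fixed but singular, and the distributions attaining the rates of Theorem 4.1 depend on $n$. The proof of necessity uses the finite smoothness $\nu>1$, so it does not cover the Laplace or Gaussian kernels. It would be interesting to characterize the kernels for which margin maximization is consistent on every separable distribution.

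## References

[1] Bell, R. & Cover, T. (1980). Competitive optimality of logarithmic investment. *Mathematics of Operations Research* 5:161–166.

[2] Breiman, L. (1999). Prediction games and arcing algorithms. *Neural Computation* 11:1493–1517.

[3] Dupont, T. & Scott, R. (1980). Polynomial approximation of functions in Sobolev spaces. *Mathematics of Computation* 34:441–463.

[4] Fuselier, E. & Wright, G. (2012). Scattered data interpolation on embedded submanifolds with restricted positive definite kernels: Sobolev error estimates. *SIAM J. Numerical Analysis* 50:1753–1776.

[5] Haas, M., Holzmüller, D., von Luxburg, U. & Steinwart, I. (2023). Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. arXiv:2305.14077.

[6] Jaakkola, T. & Haussler, D. (1999). Probabilistic kernel regression models. *Proc. AISTATS*.

[7] Ji, Z., Dudík, M., Schapire, R. & Telgarsky, M. (2020). Gradient descent follows the regularization path for general losses. *Proc. COLT*.

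[8] Koltchinskii, V. & Panchenko, D. (2002). Empirical margin distributions and bounding the generalization error of combined classifiers. *Annals of Statistics* 30:1–50.

[9] Krieg, D. & Sonnleitner, M. (2024). Random points are optimal for the approximation of Sobolev functions. *IMA J. Numerical Analysis* 44.

[10] Marron, J., Todd, M. & Ahn, J. (2007). Distance-weighted discrimination. *JASA* 102:1267–1271.

[11] Rakhlin, A. & Zhai, X. (2019). Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *Proc. COLT*.

[12] Rosset, S., Zhu, J. & Hastie, T. (2003). Margin maximizing loss functions. *NIPS* 16.

[13] Srebro, N., Sridharan, K. & Tewari, A. (2010). Smoothness, low noise and fast rates. *NIPS* 23.

[14] Stojanovic, S., Donhauser, K. & Yang, F. (2022). Tight bounds for maximum $\ell_1$-margin classifiers. arXiv:2212.03783.

[15] Telgarsky, M. (2012). Statistical consistency of finite-dimensional unregularized linear classification. arXiv:1206.3072.

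[16] Trafalis, T. & Malyscheff, A. (2002). An analytic center machine. *Machine Learning* 46:203–223.

[17] Vapnik, V. (1998). *Statistical Learning Theory*. Wiley.

[18] Wang, K., Chatterji, N., Haque, S. & Hashimoto, T. (2022). Is importance weighting incompatible with interpolating classifiers? *Proc. ICLR*.

[19] Zhang, T. (2003). Leave-one-out bounds for kernel methods. *Neural Computation* 15:1397–1437.
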